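# Recursion in Dynamic Separation Logic: Ghost Allocation and the Limits of the Frame Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the frame rule of separation logic suffices for recursive procedures. We consider partial correctness of sequential programs on finite heaps of two-field cells, over any first-order data structure with infinitely many addresses. The standard proof system is relatively complete if and only if finite sequences of values can be coded by tuples of a fixed length, definably in weak second-order logic. Without such a coding, one fixed valid triple about a nondeterministic procedure stays underivable even if we add every rule that is sound for all local actions. This happens for abstract addresses, even with integer arithmetic and set-valued logical variables. We also introduce a rule which applies the allocation modality of dynamic separation logic to both sides of a triple. Added to the basic rules of Hoare logic, this single rule gives soundness and relative completeness over every such data structure.

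## 1 Introduction

This paper investigates which proof rules separation logic (SL) needs for recursive procedures. We study completeness in the sense of Cook [7]: given the valid assertions of a data structure, every valid triple should be derivable.

SL [10, 15] extends Hoare logic with the separating conjunction $*$, which splits the heap, and the separating implication $\mathrel{-\!\!*}$, which extends it. Its central principle is the *frame rule*, which infers $\{p*r\}\,S\,\{q*r\}$ from $\{p\}\,S\,\{q\}$. This rule is sound because programs act *locally*: a program that is safe on some heap leaves any additional cells untouched [16].

A recursive procedure is verified from finitely many assumed triples, which must be adapted to each call. In Hoare logic, Gorelick's completeness proof [9] uses logical variables to freeze the initial state. In SL the state includes a heap of unbounded size. Over the natural numbers the heap can be coded by a number, and Faisal Al Ameen and Tatsuta [8] obtain a complete system in that setting. This method does not apply when addresses can only be compared for equality.

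De Boer, Hiep and de Gouw [3] introduced dynamic separation logic (DSL), which adds a modality $[B]p$ for each basic instruction $B$. They observed that the resulting logic for while programs needs no frame rule. They also noted that recursion requires further adaptation rules, and left aside the role of the frame rule there.

We settle this question for partial correctness on finite heaps of two-field cells, over every data structure with infinitely many addresses. There are two main results.

First, one rule suffices (Theorem 3.1). It is

$$\frac{\{p\}\ S\ \{q\}}{\{[u:=\mathbf{cons}(e_1,e_2)]\,p\}\ \ S\ \ \{\neg[u:=\mathbf{cons}(e_1,e_2)]\neg q\}}$$

where $u$ and the variables of $e_1,e_2$ are logical variables. With this rule, completeness requires no frame, invariance, conjunction, substitution or quantifier rule. The program text is not changed.

Second, the standard rules are complete exactly when a fixed number of logical variables can definably code every finite sequence of values (Theorem 4.1). If they can, frames with an empty heap already suffice. If they cannot, no collection of rules justified by locality is complete, although all weakest preconditions are expressible. For example, the standard system is complete over the real field and incomplete over the complex field. It is also incomplete for abstract addresses with integer data, even when logical variables may range over sets of values.

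## 2 Syntax and semantics

A *data structure* is a many-sorted first-order structure $\mathfrak A$ with equality. It has a sort $D$ of *values*, distinct constants $0,1\in D$, and a predicate $\mathit{loc}$ defining an infinite set $\mathit{Loc}\subseteq D\setminus\{0\}$ of *addresses*. Any other sorts are called *ghost sorts*. In the *abstract address model*, $D=\mathit{Loc}\uplus\mathbb Z$ and the operations are integer addition and multiplication, which return $0$ if an argument is an address.

*Program variables* have sort $D$. There are also infinitely many *logical variables* of each sort, which do not occur in programs. Expressions $e$ are terms of sort $D$, and Boolean expressions $b$ are quantifier-free formulas.

A store $s$ is a valuation of all variables. A heap $h$ is a finite partial function $\mathit{Loc}\rightharpoonup D\times D$, and $h\uplus g$ denotes disjoint union. We use two-field cells, as in [10], because we do not assume address arithmetic. A *state* is a pair $(h,s)$.

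A heap is a *list at $a_1$ with content* $c_1\cdots c_n$ if it consists of exactly $n$ cells $a_i\mapsto(c_i,a_{i+1})$, where $a_{n+1}=0$. The empty heap is the list at $0$. Every heap contains at most one list at a given value.

Basic instructions and statements are given by

$$
\begin{aligned}
B ::={}& x:=e \mid x:=\,? \mid x:=[e].i \mid [x].i:=e \mid x:=\mathbf{cons}(e_1,e_2)\mid \mathbf{dispose}(x)\\
S ::={}& B\mid S;S\mid \mathbf{if}\ b\ \mathbf{then}\ S\ \mathbf{else}\ S\ \mathbf{fi}\mid \mathbf{while}\ b\ \mathbf{do}\ S\ \mathbf{od}\mid \mathbf{local}\ x\ \mathbf{in}\ S\ \mathbf{end}\mid P
\end{aligned}
$$

where $i\in\{1,2\}$. A program has finitely many declarations $P::S_P$, which may be mutually recursive.

The random assignment $x:=\,?$ picks any value, and allocation picks any unallocated address. Look-up, mutation and de-allocation *fail* if their target is not allocated. A block executes its body and then restores the previous value of $x$. Value parameters can be modelled by blocks.

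We write $\mathit{var}(S)$ for the variables of $S$ and of the procedures it can call. We write $\mathit{mod}(S)$ for those that can be assigned outside a block declaring them.

An *outcome* is a state or $\mathbf{fail}$. An *environment* $\eta$ assigns to every procedure name a relation between states and outcomes. It determines the usual big-step semantics $\langle S,h,s\rangle\Rightarrow_\eta o$. Let $\eta_0$ assign the empty relation to every name, and let $\eta_{k+1}(P)$ be the semantics of $S_P$ in $\eta_k$. The actual semantics is $\eta_*=\bigcup_k\eta_k$. Every execution in $\eta_*$ is an execution in some $\eta_k$.

Assertions are given by

$$p,q::= b\mid (e\hookrightarrow e_1,e_2)\mid p\to q\mid\forall z\,p\mid p*q\mid p\mathrel{-\!\!*}q\mid[B]p.$$

They have the classical semantics of [3]. The atom $(e\hookrightarrow e_1,e_2)$ says that the heap contains that cell, and $(e\mapsto e_1,e_2)$ adds that it is the only cell. The assertion $\mathbf{emp}$ says that the heap is empty. The modality $[B]p$ says that $B$ cannot fail and that all its results satisfy $p$. Inside a modality, $B$ may use logical variables. Modalities can be eliminated by the standard weakest preconditions. For instance,

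$$[u:=\mathbf{cons}(e_1,e_2)]p\ \equiv\ \forall a\,((a\mapsto e_1,e_2)\mathrel{-\!\!*}p[a/u])\qquad(a\text{ fresh}).$$

An environment *satisfies* $\{p\}\,S\,\{q\}$ if every outcome of $S$ from a state satisfying $p$ is a state satisfying $q$. In particular, failure is excluded. A triple is *valid* if $\eta_*$ satisfies it.

We need three properties of a statement $S$ in an environment. Operations on outcomes leave $\mathbf{fail}$ unchanged.

- **(L)** If $S$ cannot fail from $(h,s)$, then every outcome from $(h\uplus g,s)$ has the form $(h'\uplus g,s')$ with $\langle S,h,s\rangle\Rightarrow(h',s')$.
- **(V)** $S$ changes only variables in $\mathit{mod}(S)$. If $z\notin\mathit{var}(S)$ and $\langle S,h,s\rangle\Rightarrow o$, then $\langle S,h,s[z:=d]\rangle\Rightarrow o[z:=d]$.
- **(E)** If $\langle S,h,s\rangle\Rightarrow o$, then there is a finite set $N$, containing the addresses allocated in $h$ and $o$, such that $\langle S,h\uplus g,s\rangle\Rightarrow o\uplus g$ whenever $\mathit{dom}(g)\cap N=\emptyset$.

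Property (L) combines safety monotonicity and the frame property of [16]. It removes cells from an execution, whereas (E) adds cells to one. An environment is *local* if every procedure name has (L) and (V) in it.

**Lemma 2.1 (Locality and extension).** *Each of (L), (V) and (E) holds for all statements if it holds for all procedure names. All three hold in every $\eta_k$ and in $\eta_*$.*

*Proof.* Basic instructions have these properties. For (E), let $N$ consist of $\mathit{dom}(h)$ and the address accessed or allocated, if any. An execution of a statement is a finite sequence of basic instructions, calls, tests and block operations. Properties (L) and (V) follow by induction along this sequence, and (E) follows by taking the union of the finitely many sets $N$. The last claim follows by induction on $k$, and the properties pass to the union $\eta_*$. ∎

The proof system **H** derives judgements $\Gamma\vdash\{p\}\,S\,\{q\}$, where $\Gamma$ is a finite set of triples about calls. Its axioms are the members of $\Gamma$ and the triples $\{[B]p\}\,B\,\{p\}$. It has Hoare's rules for composition, conditionals, loops and consequence, where consequence may use any implication valid in $\mathfrak A$. It also has the block rule

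$$\frac{\{p\wedge y=x\}\ S\ \{q[y/x]\}}{\{p\}\ \mathbf{local}\ x\ \mathbf{in}\ S\ \mathbf{end}\ \{q\}}\qquad(y\text{ logical, not free in }p,q)$$

and, for a finite set $\Delta$ of triples $\{p_i\}\,P_i\,\{q_i\}$, the recursion rule

$$\frac{\Gamma,\Delta\vdash\{p_i\}\,S_{P_i}\,\{q_i\}\ \text{ for all }i\qquad\Gamma,\Delta\vdash\{p\}\,S\,\{q\}}{\Gamma\vdash\{p\}\,S\,\{q\}}.$$

All other rules leave $\Gamma$ unchanged. A system is *complete over* $\mathfrak A$ if, for all declarations, it derives every valid triple with $\Gamma=\emptyset$.

The standard system **F** adds to **H** the frame, existential and substitution rules:

$$\frac{\{p\}\,S\,\{q\}}{\{p*r\}\,S\,\{q*r\}}\qquad\frac{\{p\}\,S\,\{q\}}{\{\exists z\,p\}\,S\,\{q\}}\qquad\frac{\{p\}\,S\,\{q\}}{\{p[z'/z]\}\,S\,\{q[z'/z]\}}$$

Here no free variable of $r$ is in $\mathit{mod}(S)$, the variables $z,z'$ are logical, and in the second rule $z$ is not free in $q$.

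A rule on triples, with arbitrary side conditions, is *local* if each of its instances preserves satisfaction in every local environment. By Lemma 2.1, all rules of **F** except recursion are local. So are the usual small axioms and the conjunction, disjunction and universal quantifier rules.

**Lemma 2.2 (Inductive specifications).** *Suppose a triple $\varphi$ is derivable in an extension of **H**.*

1. *If the added rules preserve satisfaction in every $\eta_k$, then $\varphi$ is valid.*
2. *If the added rules are local, there is a finite set $\Gamma$ of valid triples $\{p_i\}\,P_i\,\{q_i\}$ such that every local environment satisfying $\Gamma$ satisfies $\varphi$ and all the triples $\{p_i\}\,S_{P_i}\,\{q_i\}$.*

*Proof.* Let $\Gamma$ consist of all triples discharged anywhere in the derivation. Suppose that $\eta$ is local, satisfies $\Gamma$, and makes the added rules sound. By induction on the derivation, $\eta$ satisfies every triple occurring to the right of $\vdash$. The recursion rule causes no difficulty, since its conclusion repeats its last premise. These triples include $\varphi$ and the triples about the bodies.

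Now $\eta_0$ satisfies $\Gamma$. If $\eta_k$ does, then it satisfies the triples about the bodies, so $\eta_{k+1}$ satisfies $\Gamma$. Hence every $\eta_k$ satisfies $\Gamma$ and $\varphi$, and so does $\eta_*$. ∎

*Weak second-order logic* (WSO) extends the first-order logic of $\mathfrak A$ with quantifiers over finite relations on $D$. A set of states is *definable* if a WSO formula defines it, using a ternary symbol $\mathsf{heap}$ for the graph of the heap. Since $D$ is infinite, words over $D$ can be represented by finite relations on a finite ordered set of positions. The same holds for finite sequences of words and heaps, so WSO can quantify over all these objects.

The next lemma adapts a theorem of Brochenin, Demri and Lozes [4]. With two fields the proof is short.

**Lemma 2.3 (Definability).** *Assertions and WSO formulas define the same sets of states. The translations introduce no new free variables.*

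*Proof.* After eliminating modalities, the semantic clauses translate assertions into WSO.

For the converse, we store each quantified relation in an extension of the heap, identified by a marker $m$. Define

$$U_m:=\neg\exists a,c\,(a\hookrightarrow c,m),\qquad G_m(a):=\exists c\,(a\hookrightarrow c,m)\vee\exists c\,(c\hookrightarrow a,m).$$

Let $M$ be the set of marker variables of the relations in scope. The translation keeps the atoms of $\mathfrak A$ and commutes with connectives and first-order quantifiers. Its other clauses are as follows.

- $\mathsf{heap}(e,e_1,e_2)$ becomes $(e\hookrightarrow e_1,e_2)\wedge\bigwedge_{m\in M}\neg G_m(e)$.
- If $R$ has marker $m$, then $R(e_1,\dots,e_k)$ becomes $\exists a_1\dots a_k\bigwedge_i\big(G_m(a_i)\wedge(a_i\hookrightarrow e_i,a_{i+1})\big)$, where $a_{k+1}$ is $0$.
- $\exists R\,\psi$ becomes $\exists m\,\big(m\ne0\wedge U_m\wedge\neg(\mathit{ok}\mathrel{-\!\!*}\neg\psi')\big)$. Here $\psi'$ translates $\psi$ with marker $m$ for $R$, and $\mathit{ok}$ says that $G_m$ holds exactly of the allocated addresses and that $U_{m'}$ holds for all $m'\in M$.

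These clauses maintain the following invariant. The current heap is $h\uplus g_1\uplus\dots\uplus g_n$, where $h$ is the original heap. The marker $m_j$ is nonzero and occurs as a second field only in $g_j$, and $G_{m_j}$ defines $\mathit{dom}(g_j)$. Hence the first clause recovers $h$, and the second defines a finite relation that depends only on $g_j$.

It remains to see that every finite relation can be obtained. Choose a nonzero $m$ that is neither an earlier marker nor a second field. For each tuple, add a list with that tuple as content. For each cell $a$ of these lists, add one further cell containing $(a,m)$. Choose all new addresses different from all markers. This extension satisfies $\mathit{ok}$ and represents exactly the given relation. ∎

## 3 A sound and complete axiomatization of recursion

A *ghost allocation* is an instruction $A$ of the form $u:=\mathbf{cons}(e_1,e_2)$ in which all variables are logical. The variable $u$ may occur in $e_1$ and $e_2$. Since allocation never fails, $\langle A\rangle q:=\neg[A]\neg q$ says that some result of $A$ satisfies $q$. The system **G** adds to **H** the single rule

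$$\frac{\{p\}\ S\ \{q\}}{\{[A]p\}\ S\ \{\langle A\rangle q\}}\tag{Ghost}$$

Informally, the premise may be used as if one more cell were present, and afterwards that cell still has the content we gave it. The substitution rule does the same for a logical variable.

The rule is *graceful* in the sense of [3]: first-order assertions stay first-order. Indeed, for first-order $p$, the heap update calculus of [3] turns $[A]p$ into a universal quantification over unallocated addresses $a$. Its body is $p[a/u]$ with each atom $(f\hookrightarrow f_1,f_2)$ replaced by $(f=a\wedge f_1=e_1\wedge f_2=e_2)\vee(f\hookrightarrow f_1,f_2)$.

As an example, consider a procedure that frees a list and rebuilds it:

$$R::\ \mathbf{if}\ x\ne0\ \mathbf{then}\ \mathit{drop};\ R;\ x:=\mathbf{cons}(0,x)\ \mathbf{else}\ x:=x\ \mathbf{fi}$$

Here $\mathit{drop}$ is $\mathbf{local}\ r\ \mathbf{in}\ r:=[x].2;\ \mathbf{dispose}(x);\ x:=r\ \mathbf{end}$. Let $\mathit{sq}$ say that the heap is a list at $x$ whose length is a square. Let $I_j$ say that the heap consists of disjoint lists at $x$ and $u$ whose total length is a square plus $j$.

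Assume $\{I_1\}\,R\,\{I_1\}$. After $\mathit{drop}$ we have $I_0$. The rule with $u:=\mathbf{cons}(0,u)$ turns the assumption into $\{I_0\}\,R\,\{I_0\}$, and the final allocation restores $I_1$. This discharges the assumption. One more application, with $u:=\mathbf{cons}(0,0)$, yields $\{\mathit{sq}\}\,R\,\{\mathit{sq}\}$.

**Theorem 3.1 (Soundness and completeness of G).** *Over every data structure, a triple is valid if and only if it is derivable in **G**.*

In the example, the ghost list counts the pending calls. In general it will hold the entire call stack.

Fix the declarations, a main statement $S_0$ and a postcondition $q$. An *item* is either a substatement of this program, or an instruction $(x\leftarrow d)$ that restores one of its variables to the value $d$. Every declared procedure name counts as a substatement. A *continuation* $\kappa$ is a finite sequence of items. Define sets of states $W(\kappa)$ as follows:

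- $W(\varepsilon)$ is the set of states satisfying $q$;
- $W(S\,\kappa)$ is the set of states from which every outcome of $S$ is a state in $W(\kappa)$;
- $W((x\leftarrow d)\,\kappa)=\{(h,s):(h,s[x:=d])\in W(\kappa)\}$.

By (V), these sets do not depend on logical variables that are not free in $q$.

Give the substatements and variables of the program distinct labels in $\{0,1\}^\ell$, where $\ell\ge1$. Encode the item $S$ by its label followed by $0$. Encode $(x\leftarrow d)$ by the label of $x$ followed by $d$. Let $\mathit{enc}(\kappa)$ be the concatenation of the encoded items, followed by a final $0$. This map is injective.

**Lemma 3.2 (Continuations).** *The relation "$w=\mathit{enc}(\kappa)$ for some $\kappa$ with $(h,s)\in W(\kappa)$" is definable in WSO. In particular, weakest preconditions are expressible over every data structure.*

*Proof.* Use the usual stack machine, whose configurations consist of a continuation and a state. In each step it processes the first item.

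- A basic instruction or a restoration is executed and removed.
- $S_1;S_2$ is replaced by $S_1\,S_2$, a conditional by the selected branch, and $P$ by $S_P$.
- A loop $S$ with body $S_1$ is replaced by $S_1\,S$ if its guard holds, and is removed otherwise.
- $\mathbf{local}\ x\ \mathbf{in}\ S_1\ \mathbf{end}$ is replaced by $S_1\,(x\leftarrow s(x))$.

A state is outside $W(\kappa)$ exactly when some finite run from $\kappa$ and that state fails, or reaches $\varepsilon$ in a state violating $q$. A run is a finite sequence of words, heaps and values of the finitely many program variables, so WSO can quantify over runs. Each step is definable by a finite case distinction, and $q$ is definable by Lemma 2.3. ∎

Fix a logical variable $u$ that is not free in $q$. A *symbolic continuation* $\alpha$ has logical variables in place of the values $d$. These variables differ from $u$ and are not free in $q$. We write $\alpha^s$ for the result of evaluating them in $s$. By Lemmas 2.3 and 3.2 there is an assertion $K_\alpha$ such that

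> $h,s\models K_\alpha$ if and only if $h=h_0\uplus g$, where $g$ is a list at $s(u)$ with content $\mathit{enc}(\kappa)$ for some $\kappa$, and $(h_0,s)\in W(\alpha^s\kappa)$.

Thus $\alpha$ is the work remaining in the current procedure, and the ghost list is the work remaining in its callers. Let $\Delta$ consist of the triples $\{K_P\}\,P\,\{K_\varepsilon\}$, one for each procedure.

**Lemma 3.3 (Symbolic execution).** *For every substatement $S$ and symbolic continuation $\alpha$, the system **G** derives $\Delta\vdash\{K_{S\alpha}\}\,S\,\{K_\alpha\}$.*

*Proof.* We use induction on $S$, for all $\alpha$ at once, and apply the consequence rule tacitly.

**Basic instruction.** Let $h=h_0\uplus g$ witness $K_{B\alpha}$. Then $B$ cannot fail from $(h_0,s)$. By (L), every outcome from $(h,s)$ has the form $(h_0'\uplus g,s')$ with $(h_0',s')\in W(\alpha^s\kappa)$. Logical variables are unchanged, so $K_{B\alpha}$ implies $[B]K_\alpha$.

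**Composition.** We have $K_{(S_1;S_2)\alpha}\equiv K_{S_1S_2\alpha}$. Apply the induction hypothesis to $S_1$ with $S_2\alpha$, and to $S_2$ with $\alpha$.

**Conditional.** If the guard is $b$ and the branches are $S_1,S_2$, then $K_{S\alpha}\wedge b$ implies $K_{S_1\alpha}$, and $K_{S\alpha}\wedge\neg b$ implies $K_{S_2\alpha}$.

**Loop.** Let the guard be $b$ and the body $S_1$. Since $K_{S\alpha}\wedge b$ implies $K_{S_1S\alpha}$, the induction hypothesis makes $K_{S\alpha}$ an invariant. Moreover $K_{S\alpha}\wedge\neg b$ implies $K_\alpha$.

**Block.** Let the block declare $x$ and have body $S_1$, and let $y$ be fresh. Then $K_{S\alpha}\wedge y=x$ implies $K_{S_1(x\leftarrow y)\alpha}$, and $K_{(x\leftarrow y)\alpha}\equiv K_\alpha[y/x]$. Apply the induction hypothesis and the block rule.

**Call.** Let $e_1\cdots e_n$ be the encoding of $\alpha$ without the final $0$. Each $e_i$ is a constant or a logical variable other than $u$. Let $A_i$ be $u:=\mathbf{cons}(e_i,u)$. Starting from the assumption about $P$, we apply (Ghost) $n$ times and obtain

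$$\{[A_n]\cdots[A_1]K_P\}\ \ P\ \ \{\langle A_n\rangle\cdots\langle A_1\rangle K_\varepsilon\}.$$

Executing $A_n,\dots,A_1$ puts $e_1\cdots e_n$ in front of the list at $u$ and leaves the other cells unchanged. It therefore turns content $\mathit{enc}(\kappa)$ into $\mathit{enc}(\alpha^s\kappa)$. So $K_{P\alpha}$ implies the displayed precondition.

Now suppose that $(h,s)$ satisfies the displayed postcondition. After some execution of the allocations, the heap is $h_0\uplus g'$, where $g'$ is a list at $u$ with content $\mathit{enc}(\kappa')$ and $(h_0,s)\in W(\kappa')$. The first $n$ cells of $g'$ are the new cells. Its other cells form a list $g$ at $s(u)$, and $h=h_0\uplus g$. All encoded items have the same length $\ell+1\geq2$, so $\kappa'=\alpha^s\kappa$ and $g$ has content $\mathit{enc}(\kappa)$, for some $\kappa$. Hence $h,s\models K_\alpha$. ∎

**Proof of Theorem 3.1.** For soundness, by Lemmas 2.1 and 2.2 it suffices to check (Ghost) in environments with (V) and (E). Assume the premise. Let $h,s\models[A]p$ and $\langle S,h,s\rangle\Rightarrow o$. Choose an address $a$ outside the set $N$ given by (E), and let $g$ be the cell $a\mapsto(s(e_1),s(e_2))$.

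The state $(h\uplus g,s[u:=a])$ satisfies $p$, and from it $S$ has the outcome $(o\uplus g)[u:=a]$. By the premise, $o$ is a state $(h',s')$ and $h'\uplus g,s'[u:=a]\models q$. Since $s'(e_i)=s(e_i)$, this last state is a result of $A$ from $(h',s')$. Thus $h',s'\models\langle A\rangle q$.

For completeness, let $\{p\}\,S_0\,\{q\}$ be valid, and choose $u$ not free in $p$ or $q$. Since $K_P\equiv K_{S_P}$, Lemma 3.3 supplies all premises of the recursion rule, which gives $\vdash\{K_{S_0}\}\,S_0\,\{K_\varepsilon\}$. Apply (Ghost) with $A$ equal to $u:=\mathbf{cons}(0,0)$. This instruction creates a list with content $\mathit{enc}(\varepsilon)$. Hence $p$ implies $[A]K_{S_0}$, and $\langle A\rangle K_\varepsilon$ implies $q$. ∎

## 4 Expressiveness of the frame rule

We say that $\mathfrak A$ *codes words* if there is a WSO formula $C(\bar z,w)$, not mentioning $\mathsf{heap}$, such that every word $w$ over $D$ has a code $\bar z$ and no tuple codes two different words. Here $\bar z$ is a fixed tuple of variables of any sorts.

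A single procedure detects whether such a coding exists. We use the following abbreviations.

$$
\begin{aligned}
\mathbf{assume}\ b&\ :=\ \mathbf{while}\ \neg b\ \mathbf{do}\ x:=x\ \mathbf{od}\\
\mathit{push}(y)&\ :=\ x:=\mathbf{cons}(y,x)\\
\mathit{pop}(y)&\ :=\ \mathbf{assume}\ x\ne0;\ y:=[x].1;\ r:=[x].2;\ \mathbf{dispose}(x);\ x:=r
\end{aligned}
$$

Nondeterministic choice $S\,\square\,S'$ and iteration $S^*$ are implemented by a conditional and a loop that test $r=t$ after each execution of $r:=\,?;\ t:=\,?$. The procedure is

$$
\begin{aligned}
P::\ \mathbf{local}\ &v,t,r\ \mathbf{in}\\
&\big(v:=\,?;\ \mathit{push}(v);\ P;\ \mathit{pop}(t);\ \mathbf{assume}\ t=v\big)\\
\square\ &\big(\mathit{pop}(v);\ P;\ \mathit{push}(v)\big)\\
\square\ &\big(\mathit{pop}(v);\ \mathbf{while}\ x\ne0\ \mathbf{do}\ \mathit{pop}(t)\ \mathbf{od};\\
&\ \ (t:=\,?;\ \mathit{push}(t))^*;\ t:=\,?;\ \mathbf{assume}\ t\ne v;\ \mathit{push}(t)\big)\quad\mathbf{end}
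\end{aligned}
$$

Call two words *incomparable* if neither is a prefix of the other. We show below that $P$ replaces the list at $x$ by an arbitrary list with incomparable content. No word is incomparable with the empty word, so the following triple is valid:

$$\{\mathbf{emp}\wedge x=0\}\ P\ \{\mathbf{false}\}.\tag{T}$$

**Theorem 4.1 (Completeness criterion).** *For every data structure $\mathfrak A$, the following are equivalent.*

1. *$\mathfrak A$ codes words.*
2. *The system **F** is complete over $\mathfrak A$, even if the frame rule is restricted to frames that imply $\mathbf{emp}$.*
3. *Some extension of **H** by local rules derives* (T).

Since (T) is valid, (2) implies (3). We prove the other two implications in turn.

### 4.1 Completeness from a coding

Assume (1). We repeat the construction of Section 3, with fresh logical variables $\bar z$ in place of the ghost list. Let $h,s\models K_\alpha$ now mean that $s(\bar z)$ codes $\mathit{enc}(\kappa)$ for some $\kappa$ with $(h,s)\in W(\alpha^s\kappa)$. All cases of Lemma 3.3 other than the call go through as before.

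For a call, use the substitution rule to rename $\bar z$ to fresh variables $\bar z'$ in the assumption. Write the result as $\{K'_P\}\,P\,\{K'_\varepsilon\}$. By Lemma 2.3 there is an assertion $r$ saying that the heap is empty and that, for some $\kappa$, the tuple $\bar z$ codes $\mathit{enc}(\kappa)$ and $\bar z'$ codes $\mathit{enc}(\alpha\kappa)$. Its free variables are logical, so the frame rule gives

$$\{K'_P*r\}\ P\ \{K'_\varepsilon*r\}.$$

A tuple codes at most one word, so the postcondition implies $K_\alpha$. Every word has a code, so $K_{P\alpha}$ implies $\exists\bar z'(K'_P*r)$. The consequence and existential rules finish this case.

As before, the recursion rule gives $\{K_{S_0}\}\,S_0\,\{K_\varepsilon\}$. Frame this triple with the assertion that the heap is empty and $\bar z$ codes $\mathit{enc}(\varepsilon)$. Weaken the postcondition to $q$ and quantify $\bar z$ existentially. The resulting precondition follows from $p$. This proves (2).

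### 4.2 A coding from a derivation

The specifications in a proof of (T) must exclude that $P$ returns its input unchanged. They must also allow every incomparable result. We show that this forces their free variables to identify the input.

**Lemma 4.2 (Behaviour of $P$).** *Let $h$ be a list at $s(x)$ with content $w$.*

1. *The outcomes of $P$ from $(h,s)$ are exactly the states $(h',s[x:=a'])$ in which $h'$ is a list at $a'$ with content incomparable with $w$.*
2. *$P$ can fail from $(h_0,s)$ for every proper subheap $h_0$ of $h$.*

*Proof.* We show by induction on $k$ that all outcomes in $\eta_k$ have the stated form. Each call restores $v,t,r$. In the first branch the call starts with content $vw$. The branch terminates only if the call returns content $vw'$, and then $w'$ is incomparable with $w$. The second branch puts the same letter in front of two incomparable words. The third changes the first letter.

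For the converse, use induction on the length of the longest common prefix of the two contents. If this prefix is empty, the third branch frees the whole heap and can then build $h'$ at the required addresses. Otherwise, take the second branch. By the induction hypothesis the call can produce the tail of $h'$, after which the allocation can choose $a'$.

For (2), the third branch follows the list until it reaches a missing cell. ∎

**Lemma 4.3 (Witnesses).** *Suppose that an extension of **H** by local rules derives* (T)*. Then there are finitely many valid triples $\{p_i\}\,P\,\{q_i\}$ with the following property. For every list $h$ at a value $a$, there are $i$ and $s$ such that*

$$s(x)=a\qquad\text{and}\qquad h,s\models p_i\wedge\neg q_i.$$

*Proof.* Take $\Gamma$ from Lemma 2.2(2). For a list $h$ at $a$, let $\eta_h$ extend $\eta_*$ by the transitions $\langle P,h,s\rangle\Rightarrow(h,s)$, for all $s$ with $s(x)=a$.

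This environment is local. Property (V) is clear, and no failures have been added. For (L), only the new transitions need checking. If $h=h_0\uplus g$, $s(x)=a$, and $P$ cannot fail from $(h_0,s)$, then $g$ is empty by Lemma 4.2(2). So (L) holds for them trivially.

We claim that no $\eta_h$ satisfies $\Gamma$, by induction on the length of $h$. If $h$ is empty, then $\eta_h$ violates (T), and the claim follows from Lemma 2.2.

Otherwise, let $h$ consist of a cell $a\mapsto(c,a_0)$ and a list $h_0$ at $a_0$. In $\eta_h$, the body of $P$ can go from $(h_0,s)$ to $(h_0,s)$ whenever $s(x)=a_0$. It takes the first branch, chooses $v=c$, allocates $a$, uses a new transition for the call, and pops the cell again.

If $\eta_h$ satisfied $\Gamma$, then by Lemma 2.2 these executions of the body would respect every pair $(p_i,q_i)$. They are exactly the new transitions of $\eta_{h_0}$. Since $\eta_*$ satisfies $\Gamma$, so would $\eta_{h_0}$, contrary to the induction hypothesis.

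So each $\eta_h$ violates a triple of $\Gamma$, and it must do so by a new transition. This gives $i$ and $s$. ∎

**Proof of Theorem 4.1.** It remains to show that (3) implies (1). For $w=c_1\cdots c_n$, put $\hat w=1c_11c_2\cdots1c_n0$. If $w\ne w'$, then $\hat w$ and $\hat w'$ are incomparable.

Let $\bar z$ list the free variables other than $x$ of the triples in Lemma 4.3. Say that $(i,\bar d)$ *codes* $w$ if there is a list $h$ at some $a$, with content $\hat w$, that satisfies $p_i\wedge\neg q_i$ when $x=a$ and $\bar z=\bar d$. The index $i$ is represented by a fixed number of values in $\{0,1\}$. This relation is WSO-definable by Lemma 2.3, and every word has a code by Lemma 4.3.

Suppose that $(i,\bar d)$ codes distinct words, witnessed by lists $h$ at $a$ and $h'$ at $a'$. Choose $s$ with $s(x)=a$ and $s(\bar z)=\bar d$. By Lemma 4.2,

$$\langle P,h,s\rangle\Rightarrow(h',s[x:=a']).$$

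The initial state satisfies $p_i$ and the final state violates $q_i$. This contradicts the validity of $\{p_i\}\,P\,\{q_i\}$. ∎

The proof uses (T) only through the fact that $\eta_h$ violates it when $h$ is empty. The theorem therefore also holds with (T) replaced by the memory safety property $\{\mathbf{emp}\wedge x=0\}\ P;\mathbf{dispose}(x)\ \{\mathbf{true}\}$.

### 4.3 Particular data structures

In the numerical structures below, the addresses are the nonzero values.

**Corollary 4.4 (Examples).** *The system **F** is complete over:*

- *$(\mathbb Z,+)$, with or without multiplication;*
- *the real field;*
- *the abstract address model with a ghost sort of words, equipped with length and indexing.*

*No extension of **H** by local rules is complete over:*

- *the abstract address model, even with a ghost sort of all sets of values, equipped with membership;*
- *$(\mathbb Q,<)$;*
- *the complex field.*

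*Proof.* Over $(\mathbb Z,+)$, WSO defines multiplication and hence a Gödel coding of words. Over the real field, WSO defines the integers and the binary digits of a number. One integer then codes the length and the integer parts of a word. One real codes its fractional parts, by having their interleaved binary digits as its decimal digits. With a ghost sort of words, each word is its own code.

For the negative cases, suppose that codes have $k$ components. Since the coding is definable, an automorphism that fixes a code of $w$ fixes every letter of $w$.

In the abstract address model, let $w$ consist of more than $2^k+k$ distinct addresses. Two of them are not components of a given code and belong to the same set components. Their transposition is an automorphism that fixes the code and moves $w$.

In $(\mathbb Q,<)$, a word with $k+3$ distinct letters has a letter different from $0$, $1$ and all components of its code. An automorphism moves that letter and fixes those values.

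In the complex field, a word of $k+1$ algebraically independent numbers has a letter that is transcendental over the field generated by its code. An automorphism over that field moves it. ∎

## 5 Extensions

**Without random assignment.** Over abstract addresses, incompleteness already arises with the five kinds of basic instruction considered in [3].

**Proposition 5.1 (Allocation suffices).** *In $P$, replace every $y:=\,?$ by $y:=\mathbf{cons}(0,0);\mathbf{dispose}(y)$. Over the abstract address model, with or without sets,* (T) *remains valid and underivable in every extension of **H** by local rules.*

*Proof.* The replacement can choose any unallocated address, so the test $r=t$ can still go either way. Call a list *clean* if its letters are addresses outside its own domain. Tails of clean lists are clean.

The modified procedure has no new outcomes, and Lemma 4.2(2) still holds. The executions constructed for Lemma 4.2(1) still exist when $h'$ is clean, because each letter is unallocated at the moment it is chosen. For the same reason, the proof of Lemma 4.3 gives a witness $(i,s)$ for every clean list $h$.

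Take such an $h$ with sufficiently many distinct letters. As in Corollary 4.4, some transposition $\pi$ of two letters fixes the values under $s$ of $x$ and of the free variables of $\Gamma$. Then $\pi h,s\models\neg q_i$. The list $\pi h$ is clean and its content is incomparable with that of $h$. So $P$ can go from $(h,s)$ to $(\pi h,s)$, contradicting validity. ∎

This argument uses only that assertions have finitely many free variables and are invariant under automorphisms. It therefore remains correct if recursive predicates are added to the assertion language.

**A terminating example.** Over data structures with many automorphisms, the procedure $R$ of Section 3 already requires the new rule.

**Proposition 5.2 (Rebuilding a list).** *Suppose that $\mathfrak A$ has, for every $k$, finitely many orbits of $k$-tuples under its automorphisms. Then no extension of **H** by local rules derives $\{\mathit{sq}\}\,R\,\{\mathit{sq}\}$.*

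*Proof.* Suppose there is a derivation. Take $\Gamma$ from Lemma 2.2, with free variables $x,\bar z$. From a list of length $n$, the procedure produces exactly the lists with content $0^n$. It fails on proper subheaps of its input list.

Let $T_n(\bar d)$ be the set of truth vectors of the postconditions in $\Gamma$ on lists with content $0^n$, with $x$ at the head and $\bar z=\bar d$. Each function $T_n$ is constant on orbits, so $T_m=T_{m'}$ for some $m<m'$.

Let $\theta_j$ extend $\eta_*$ by all transitions from lists at $x$ with content $0^{m+j}$ to lists at $x$ with content $0^{m'+j}$, changing no other variable. These environments are local, as in Lemma 4.3. Since $T_m=T_{m'}$, the environment $\theta_0$ satisfies $\Gamma$. In $\theta_j$, the body of $R$ can perform all new transitions of $\theta_{j+1}$. By Lemma 2.2, every $\theta_j$ therefore satisfies $\Gamma$ and $\{\mathit{sq}\}\,R\,\{\mathit{sq}\}$. But for some $j$, the number $m+j$ is a square and $m'+j$ is not. ∎

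**Most general specifications.** The specifications in Section 3 depend on the main statement and its postcondition. This dependence disappears if the rule may allocate a whole list at once.

Fix a logical variable $u$. Let $\psi(w)$ be a WSO formula about a word, which does not mention $\mathsf{heap}$ and has no free variable in $\mathit{var}(S)$. By Lemma 2.3 there is an assertion $\Box_\psi p$ which holds in $(h,s)$ exactly when, for some $w$ satisfying $\psi$ in $s$,

$$h\uplus g,\ s[u:=a]\models p\quad\text{for every list }g\text{ at any }a\text{ that has content }w\text{ and is disjoint from }h.$$

Define $\Diamond_\psi q$ in the same way, with "some list" in place of "every list". The *list rule* infers $\{\Box_\psi p\}\,S\,\{\Diamond_\psi q\}$ from $\{p\}\,S\,\{q\}$. It is sound by the argument for (Ghost), choosing the whole list outside $N$.

**Theorem 5.3 (Most general specification).** *Over every data structure, each procedure $Q$ has a triple, derivable in **G**, from which every valid triple about $Q$ follows by one application of the list rule and one of consequence.*

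*Proof.* Let $\bar x$ enumerate $\mathit{var}(Q)$. A word *describes* $(h_1,\bar d)$ if it consists of $\bar d$ followed by the triples in the graph of $h_1$, in some order. We define assertions $\mathit{pre}$ and $\mathit{post}$. Both say that the heap is $h_0\uplus g$, where $g$ is a list at $u$ with some content $w$.

- $\mathit{pre}$ adds that $w$ describes $(h_0,s(\bar x))$ and that $Q$ cannot fail from $(h_0,s)$.
- $\mathit{post}$ adds that $w$ describes some $(h_1,\bar d)$ with $\langle Q,h_1,s[\bar x:=\bar d]\rangle\Rightarrow(h_0,s)$.

Both are definable using the machine of Lemma 3.2. The triple $\{\mathit{pre}\}\,Q\,\{\mathit{post}\}$ is valid by (L) and (V), so it is derivable by Theorem 3.1.

Given a valid $\{p\}\,Q\,\{q\}$, let $\psi(w)$ say that $w$ describes some $(h_1,\bar d)$ such that $h_1$ satisfies $p$ when $\bar x=\bar d$. Choosing a description of the current state shows that $p$ implies $\Box_\psi\mathit{pre}$. If $\Diamond_\psi\mathit{post}$ holds, then by (V) the current state is an outcome of $Q$ from a state satisfying $p$. Hence it satisfies $q$. ∎

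## 6 Conclusion and related work

We have characterized the data structures over which rules justified by locality are complete for recursion. The ghost allocation rule is complete over all data structures, and it rests on a different property of programs: every execution can be repeated in the presence of sufficiently fresh cells.

The closest antecedents concern recursive program schemes. De Bakker and Meertens [2] showed that finite systems of intermediate assertions on the original state space are insufficient in general. They obtained completeness with infinite systems indexed by histories of calls, and our sets $W(\kappa)$ follow their idea. Apt and Meertens [1] showed that finite systems suffice when assertions may refer to a second state. SL lies between these cases, since its logical variables hold finitely many values while its states are unbounded. Theorem 4.1 determines when those values are enough, and Theorem 3.1 represents the infinite system by one triple per procedure. Theorem 5.3 is a counterpart of Gorelick's most general formulas [9].

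For SL, the positive direction of Theorem 4.1 is in line with the completeness theorem over arithmetic in [8]. To our knowledge, the necessity of coding and the completeness of (Ghost) are new. The completeness result for the frame rule of Yang and O'Hearn [16] concerns the consequences of a given specification. It does not provide finitely many inductive specifications, so it is consistent with our negative result. Clarke's incompleteness theorem [6] has a different cause, namely undecidability over finite structures for richer procedure mechanisms.

Several ingredients come from earlier work. Local actions are studied abstractly in [5]. The connection between separating connectives and second-order quantification is due to [4, 12]. The last step in the proof of Theorem 4.1 is the fooling set argument for equality from communication complexity [13]. The simulation of random assignment by allocation appears in [3].

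Ghost state itself is familiar, from auxiliary assignments [14], sequence-valued logical variables [15] and the ghost resources of Iris [11]. Our negative results do not cover methods that rewrite procedure bodies, add ghost resources to the state, or let postconditions refer to the initial heap. In contrast with these methods, (Ghost) changes neither the program, the sorts, nor the model of assertions.

The proofs use two-field cells and sequential execution. It remains to be seen whether a comparable rule is complete for single-field cells without address arithmetic, or can replace auxiliary code in concurrent separation logic.
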